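# The Exact Minimax Risk of Measuring the Information in a Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between an input and its representation has to be estimated from samples even when the encoder is known. For a deterministic encoder with $k$ outputs this is entropy estimation, whose minimax risk has been known for a decade, but only up to unspecified constants. In this paper we determine the constants. With $n\gg k/\log k$ samples, the minimax mean squared error is asymptotic to
$$\Big(\frac{\beta k}{n\log k}\Big)^2+\frac{\log^2k}{4n},$$
where $\beta\approx0.23$ is a constant of best approximation by band-limited functions. We also find the limiting risk when $n$ is proportional to $k/\log k$. Both results extend, with the corresponding constants, to every encoder that reveals one of $k$ cells together with the output of a fixed noisy channel. Finally, we show that the formula for entropy is the exact worst case over all stochastic encoders of maximal leakage $\log k$, on arbitrary alphabets.

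## 1 Introduction

A representation $U$ of an input $X$ is often judged by the mutual information between the two. This quantity is the complexity term of the Information Bottleneck method (Tishby et al., 1999). The encoder is available to its designer, but the input distribution is seen only through samples, so every reported value is a statistical estimate. In this paper we ask how accurate that estimate can be, and we seek the answer up to a factor tending to one.

When the encoder is deterministic with $k$ outputs, the target is the entropy of $U$. The plug-in estimator needs a number of samples of order $k$ (Paninski, 2003), while Valiant and Valiant (2011a,b) showed that order $k/\log k$ is necessary and sufficient. Wu and Yang (2016) and Jiao et al. (2015) then proved that, for $n\gtrsim k/\log k$, the minimax mean squared error is within constant factors of
$$\Big(\frac{k}{n\log k}\Big)^2+\frac{\log^2k}{n}.$$
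Their estimators use polynomial approximation and their lower bounds use moment matching, an approach that goes back to Lepski et al. (1999). The constants on the two sides do not agree. Cai and Low (2011) obtained an exact constant by this approach for a different problem, the $\ell_1$ norm of bounded Gaussian means. To our knowledge, no exact constant was known for entropy in the range where the first term dominates.

Stochastic encoders pose the same question. Shamir et al. (2010) gave deviation bounds for the plug-in estimator on finite alphabets, and Poole et al. (2019) studied variational estimators that use the known conditional density. For Gaussian noise in dimension $d$, Goldfeld et al. (2020) proved a risk bound $e^{O(d)}/\sqrt n$ and showed that exponentially many samples are needed. These works do not identify the leading term of the minimax risk.

### 1.1 Our Contribution

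Theorem 1 gives the minimax risk up to a factor $1+o(1)$ for every encoder that reveals one of $k$ cells and passes the position within the cell through a fixed finite channel. It covers all sample sizes of order $k/\log k$ or larger, and it contains entropy estimation as the simplest case. Theorem 2 gives the exact worst-case risk over all encoders of a given maximal leakage. It shows that the deterministic ones are asymptotically the hardest.

Both theorems come from one threshold. Regard the contribution of a cell as a function of the square roots of its expected counts. In the sum over $k$ cells, frequencies below $2\sqrt{\log k}$ can be estimated without bias and with negligible extra variance. Differences confined to higher frequencies can be hidden from every test. The risk is therefore an error of best approximation by band-limited functions.

Section 2 defines the problem, and Section 3 states and discusses the theorems. Section 4 applies them to three kinds of encoder, and Section 5 concludes. The Appendix contains the proofs.

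## 2 Representations and Minimax Estimation

An encoder is a Markov kernel $q$ from an input space $\mathcal X$ to a representation space $\mathcal U$. We write $\mathcal I(P;q)$ for the mutual information, in nats, between $X\sim P$ and $U\sim q(\cdot|X)$. An estimator knows $q$ and observes independent samples $X_1,\dots,X_n$ from an unknown $P$.

**Definition 1 (Minimax risk).** The risk of measuring the information of $q$ is
$$R(q,n)=\inf_{\hat I}\ \sup_P\ \Big(\mathbb E\big[(\hat I-\mathcal I(P;q))^2\big]\Big)^{1/2}.$$

We consider two families of encoders.

**Definition 2 (Cell encoders).** Let $W$ be a channel from $[m]=\{1,\dots,m\}$ to a finite set. The encoder $W^{\oplus k}$ maps an input $(c,r)\in[k]\times[m]$ to $(c,V)$, where $V\sim W(\cdot|r)$. We call $c$ the cell and $r$ the symbol of the input.

*Remark 1.* The pair $(c,r)$ may be the value of any known map from a larger input space onto $[k]\times[m]$. The risk is unchanged, because an estimator can apply the map and $P$ can be restricted to one point per pair. In particular, $m=1$ covers every deterministic encoder with $k$ outputs.

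**Definition 3 (Encoders of bounded leakage).** The class $\mathcal Q_k$ consists of the encoders, on arbitrary measurable spaces, of the form
$$q(du|x)=\alpha(u,x)\,\mu(du),\qquad 0\le\alpha\le1,\qquad\mu(\mathcal U)\le k,$$
with $\alpha$ jointly measurable.

*Remark 2.* On finite alphabets this condition reads $\sum_u\max_xq(u|x)\le k$. It says that the maximal leakage of Issa et al. (2020) is at most $\log k$. Every encoder with at most $k$ inputs or at most $k$ outputs satisfies it.

## 3 Exact Asymptotics of the Risk

We first describe the approximation problem that determines the constants. For $\lambda\in\mathbb R_+^m$, put $(W\lambda)_v=\sum_r\lambda_rW(v|r)$ and
$$f(\lambda)=\sum_{r,v}\lambda_rW(v|r)\log\frac{W(v|r)}{(W\lambda)_v},\qquad F(\theta)=f(\theta_1^2,\dots,\theta_m^2)\quad(\theta\in\mathbb R^m).$$
Then $\mathcal I(P;W^{\oplus k})=\sum_cf(P(c,\cdot))$. For $m=1$ we have $f(\lambda)=-\lambda\log\lambda$.

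Let $\mathcal E_\tau$ be the space of continuous real functions on $\mathbb R^m$, of at most polynomial growth, whose Fourier transform is supported in the closed Euclidean ball of radius $\tau$. For instance, $\cos\langle\xi,\theta\rangle$ belongs to $\mathcal E_\tau$ when $\|\xi\|\le\tau$. Let $\mathcal G$ be the set of $G\in\mathcal E_1$ for which $F-G$ is bounded. For $s>0$, define
$$\omega_W(s)=\inf\big\{a+bs:\ a,b\ge0,\ G\in\mathcal G,\ |F(\theta)-G(\theta)|\le a+b\|\theta\|^2\text{ for all }\theta\big\},$$
$$\beta_W=\tfrac14\inf_{G\in\mathcal G}\|F-G\|_\infty.$$
Lemma 2 shows that $\omega_W$ is positive and increases to the finite limit $4\beta_W$. When $m=1$ we drop the subscript.

**Assumptions 1.** The channel $W$ is fixed, $k\to\infty$, and $n=n(k)$ is such that
$$s=\frac{4n\log k}{k}$$
stays bounded away from zero.

For smaller sample sizes, the results recalled in Section 1 already rule out consistent estimation.

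**Theorem 1 (Exact risk).** *Under Assumptions 1,*
$$R(W^{\oplus k},n)^2=(1+o(1))\left[\Big(\frac{\omega_W(s)}{s}\Big)^2+\frac{\log^2k}{4n}\right].\tag{1}$$
*In particular, if $n\log k/k\to\infty$, then*
$$R(W^{\oplus k},n)^2=(1+o(1))\left[\Big(\frac{\beta_W\,k}{n\log k}\Big)^2+\frac{\log^2k}{4n}\right].\tag{2}$$

**Theorem 2 (Hardest encoder).** *Under Assumptions 1,*
$$\sup_{q\in\mathcal Q_k}R(q,n)^2=(1+o(1))\left[\Big(\frac{\omega(s)}{s}\Big)^2+\frac{\log^2k}{4n}\right].$$

Appendix A proves both theorems. Their ingredients can be read as follows.

- **The factor $4\log k$ in $s$.** Estimating a frequency $\tau$ costs a variance of roughly $e^{\tau^2/4}$ per cell. Biases add over the $k$ cells, while standard deviations grow like $\sqrt k$. The largest usable frequency thus satisfies $e^{\tau^2/4}\approx k$.

- **The function $\omega_W$.** In its definition, $a$ is an error paid once per cell and $b$ is an error paid per unit of probability. When $n$ is proportional to $k/\log k$ both matter, and the risk converges to a positive limit.

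- **The constant $\beta_W$.** It satisfies $\beta\le\beta_W\le\beta\sum_v\max_rW(v|r)$. The left inequality follows from (2) by restricting $P$ to one symbol. The right one follows by comparing (2) with Theorem 2.

- **The term $\log^2k/(4n)$.** This is the usual parametric variance. It is attained by placing half of the probability in one cell and spreading the rest. It takes over when $n$ exceeds order $k^2/\log^4k$, and (2) remains exact through that transition.

- **The estimator.** For cell encoders it is the plug-in estimator plus a correction $\frac1n\sum_cg(N_c)$, where $N_c$ holds the counts in cell $c$. It needs neither sample splitting nor a threshold between rare and frequent cells.

## 4 Results for Specific Encoders

### 4.1 Deterministic Encoder: Shannon Entropy

Taking $m=1$ gives the exact form of the theorem of Wu and Yang (2016) and Jiao et al. (2015). Since the risk is nonincreasing in $n$, we may solve (2) for $n$.

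**Corollary 1.** *As $k\to\infty$ and $\varepsilon\to0$, the least number of samples needed to estimate the entropy of a distribution on $k$ points with root mean squared error $\varepsilon$ is*
$$(1+o(1))\left[\frac{\log^2k}{8\varepsilon^2}+\sqrt{\frac{\log^4k}{64\varepsilon^4}+\frac{\beta^2k^2}{\varepsilon^2\log^2k}}\,\right].$$
*If also $\varepsilon\gg\log^3k/k$, this equals $(\beta+o(1))\,k/(\varepsilon\log k)$.*

The constant can be computed from polynomials. Let $E_D$ be the error of best uniform approximation of $x\log x$ on $[0,1]$ in degree $D$. By rescaling, the error for $\theta^2\log\theta^2$ on $[-2D,2D]$ in degree $2D$ is $4D^2E_D$. Bernstein's limit theorem (see Timan, 1963; Ganzburg, 2008) then gives
$$\beta=\lim_{D\to\infty}D^2E_D.$$
Numerically this limit is about $0.23$ (Jiao et al., 2015). Our proofs use neither this identity nor the numerical value.

### 4.2 Lattice Encoder: Additive Discrete Noise

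The two theorems together also give exact asymptotics for encoders that reveal no cell. Let $Z$ have a fixed, finitely supported law on $\mathbb Z^d$. Let $W_J$ be the encoder $x\mapsto x+Z$ on $[J]^d$.

**Corollary 2.** *The limit $\beta_Z=\lim_{L\to\infty}\beta_{W_L}/L^d$ exists and is positive. If $k=J^d\to\infty$ and $k/\log k\ll n\ll k^2/\log^4k$, then*
$$R(W_J,n)=(\beta_Z+o(1))\,\frac{k}{n\log k}.$$

The proof is in Appendix B.

### 4.3 Normal Encoder: Noisy Layers

Suppose that a layer with values in $[-1,1]^d$ receives independent $\mathcal N(0,\sigma^2)$ noise in each coordinate, as in Goldfeld et al. (2020). The supremum of the output densities has integral at most $(1+\sqrt{2/\pi}/\sigma)^d$. Let $k$ be the ceiling of this number. Under Assumptions 1, Theorem 2 gives
$$R(q,n)^2\le(1+o(1))\left[\Big(\frac{\beta k}{n\log k}\Big)^2+\frac{\log^2k}{4n}\right].$$
For this encoder we claim only the upper bound.

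## 5 Summary and Concluding Remarks

We determined the leading term of the minimax risk for estimating entropy, and more generally the information carried by a cell encoder. We also found the exact worst case over all encoders of a given maximal leakage. The constants are errors of best approximation by band-limited functions, for which we know no closed form. We have not obtained the exact risk of every individual encoder, and Gaussian noise is a natural next case. The statements are asymptotic, and the speed of convergence remains to be studied.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95.

Bartlett, M. S. (1936). The square root transformation in analysis of variance. *Suppl. J. Roy. Statist. Soc.*, 3.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.*, 52.

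Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.

Ganzburg, M. I. (2008). Limit theorems of polynomial approximation with exponential weights. *Mem. Amer. Math. Soc.*, 192.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer.

Issa, I., Wagner, A. B., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61.

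Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Comput.*, 15.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Poole, B., Ozair, S., van den Oord, A., Alemi, A. A., and Tucker, G. (2019). On variational bounds of mutual information. *ICML*.

Shamir, O., Sabato, S., and Tishby, N. (2010). Learning and generalization with the information bottleneck. *Theoret. Comput. Sci.*, 411.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Tishby, N., Pereira, F. C., and Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.

Valiant, G. and Valiant, P. (2011a). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

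Valiant, G. and Valiant, P. (2011b). The power of linear estimators. *FOCS*.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62.

---

# Appendix

### Notation and conventions

Squares and square roots of vectors are taken coordinatewise. For $x,\lambda\in\mathbb R_+^m$ we write $|\lambda|=\sum_r\lambda_r$ and
$$\mathcal D(x\|\lambda)=\sum_r\Big(x_r\log\frac{x_r}{\lambda_r}-x_r+\lambda_r\Big).$$
The $L^p$ norm of a random variable is $\|\cdot\|_p$. For $j\in\mathbb Z_{\ge0}^m$, let
$$\pi_j(\theta)=\prod_re^{-\theta_r^2}\frac{\theta_r^{2j_r}}{j_r!}.$$
This is the law $\mathrm{Poi}(\theta^2)$ of independent Poisson variables with means $\theta_r^2$. Two identities follow directly from the definitions:
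$$|\pi_j(x+iy)|=e^{2\|y\|^2}\,\pi_j\big(\sqrt{x^2+y^2}\big)\qquad(x,y\in\mathbb R^m),\tag{3}$$
$$f(t\lambda)=tf(\lambda)-t|\lambda|\log t\qquad(t>0).\tag{4}$$

We fix a real radial Schwartz function $\kappa$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. We set $\kappa_\tau(\theta)=\tau^m\kappa(\tau\theta)$.

Constants $C$ may depend on $W$, on the lower bound for $s$, and on the objects $\delta,G,\nu$ fixed below. They never depend on $k,n,\tau,P$ or on the choice of encoder in $\mathcal Q_k$. By passing to subsequences, we may assume that $s\to s_0\in(0,\infty]$. The square root of the bracket in (1) is denoted by $\bar R$.

## A Proof of Theorems 1 and 2

The published results that we use are stated in Appendix C. Our first step concerns the plug-in estimator. If $x$ vanishes wherever $\lambda$ does, then
$$f(x)=L_\lambda(x)-\Delta_\lambda(x),\tag{5}$$
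where
$$L_\lambda(x)=\sum_{r,v}x_rW(v|r)\log\frac{W(v|r)}{(W\lambda)_v}-|x|+|\lambda|,\qquad\Delta_\lambda(x)=\mathcal D(Wx\|W\lambda).$$
The function $L_\lambda$ is affine and $L_\lambda(\lambda)=f(\lambda)$. The log-sum inequality and $\log t\le t-1$ give
$$0\le\Delta_\lambda(x)\le\mathcal D(x\|\lambda)\le\sum_{r:\lambda_r>0}\frac{(x_r-\lambda_r)^2}{\lambda_r}.\tag{6}$$

**Lemma 1.** *(i) If each $N_r$ is Poisson or binomial with mean $\lambda_r$, then $\mathbb E\Delta_\lambda(N)\le m$ and $\mathbb E\Delta_\lambda(N)^2\le C$.*

*(ii) Let $h(\theta)=\sum_jf(j)\pi_j(\theta)$. Then $F(\theta)-h(\theta)=\mathbb E\Delta_{\theta^2}(N)$ for $N\sim\mathrm{Poi}(\theta^2)$. Moreover, $\|h-h*\kappa_\tau\|_\infty\le C\tau^{-3}$ for every $\tau>0$.*

*Proof.* (i) The first bound follows from (6). For the second, consider one coordinate of $\mathcal D(N\|\lambda)$. If $\lambda_r\ge1$, use (6) and $\mathbb E(N_r-\lambda_r)^4\le\lambda_r+3\lambda_r^2$. If $0<\lambda_r<1$, that coordinate contributes at most $1+N_r^2\log(e/\lambda_r)$, and $\mathbb EN_r^4\le15\lambda_r$.

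(ii) The identity follows by taking expectations in (5). We next show that the third derivatives of $h$ are bounded on $\mathbb R^m$. Fix a real $\theta$ and put $\lambda_r=\theta_r^2+1$. The function $h$ is entire, and (5) gives
$$h(w)=L_\lambda(w^2)-\sum_j\Delta_\lambda(j)\pi_j(w),\qquad w\in\mathbb C^m.$$
The first term is a quadratic polynomial. On the polydisc $|w_r-\theta_r|\le1$ we have $\big||w_r|^2-\lambda_r\big|\le3\sqrt{\lambda_r}$. There, by (3) and (6), the second term has modulus at most
$$e^{2m}\sum_r\frac{|w_r|^2+(|w_r|^2-\lambda_r)^2}{\lambda_r}\le C.$$
Cauchy's estimates now bound the third derivatives at $\theta$. Since $\kappa$ has integral one and vanishing moments of orders one and two, Taylor's formula gives the claim. ∎

**Lemma 2.** *The set $\mathcal G$ contains $G_0=h*\kappa_{1/2}\in\mathcal E_{1/2}$. The function $\omega_W$ is positive, continuous and nondecreasing, and it tends to $4\beta_W<\infty$.*

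*Proof.* Lemma 1 shows that $F-G_0$ is bounded. As an infimum of nondecreasing affine functions, $\omega_W$ is nondecreasing and concave, hence continuous on $(0,\infty)$. Taking $b=0$ shows that it is at most $4\beta_W$.

Suppose that $G_l\in\mathcal G$ and $|F-G_l|\le a_l+b_l\|\theta\|^2$, with $a_l\to a$ and $b_l\to0$. The $G_l$ share a polynomial bound. Each is unchanged by convolution with a fixed Schwartz function whose transform equals $1$ near the unit ball, so they are locally equicontinuous. A subsequence therefore converges, locally uniformly and as tempered distributions, to some $G\in\mathcal E_1$ with $\|F-G\|_\infty\le a$.

Applying this to near-minimizers as $s\to\infty$ gives $\lim_s\omega_W(s)\ge4\beta_W$. If $\omega_W(s)=0$ for some $s$, the same argument gives $F\in\mathcal E_1$. That is impossible, because $F(t,0,\dots,0)=-t^2\log t^2$ is not smooth. ∎

The second step bounds the cost of estimating a band-limited function without bias.

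**Lemma 3.** *Let $\tau\ge1$, and let $B\in\mathcal E_\tau$ be bounded and even in each coordinate. There is a function $g:\mathbb Z_{\ge0}^m\to\mathbb R$ such that*
$$\sum_jg(j)\pi_j(\theta)=B(\theta)\ \text{ for all }\theta,\qquad\|g\|_\infty\le C\tau^me^{\tau^2/8}\|B\|_\infty.$$

*Proof.* By Lemma 8 and evenness, $B(w)=\tilde B(w^2)$ for an entire function $\tilde B$. Define $g$ by
$$e^{\sum_rz_r}\tilde B(z)=\sum_jg(j)\prod_r\frac{z_r^{j_r}}{j_r!}.$$
This gives the identity.

To bound $g(j)$, apply Cauchy's formula on the torus $z_r=j_re^{i\phi_r}$, where the $\phi_r$ are independent and uniform on $[-\pi,\pi]$. A coordinate with $j_r=0$ is simply evaluated at zero. Put $y_r=\sqrt{j_r}\sin(\phi_r/2)$. Then $y=\operatorname{Im}\sqrt z$ and $\operatorname{Re}z_r=j_r-2y_r^2$. Lemma 8 and the bound $j_r!\,e^{j_r}j_r^{-j_r}\le e\sqrt{j_r+1}$ give
$$|g(j)|\le\|B\|_\infty\prod_r\big(e\sqrt{j_r+1}\big)\cdot\mathbb E\,e^{\tau\|y\|-2\|y\|^2}.$$
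Completing the square,
$$\tau\|y\|-2\|y\|^2\le\frac{\tau^2}{4(2-\tau^{-2})}-\frac{\|y\|^2}{\tau^2}\le\frac{\tau^2+1}{8}-\frac{\|y\|^2}{\tau^2}.$$
Finally, $|\sin(\phi/2)|\ge|\phi|/\pi$ implies $\mathbb Ee^{-y_r^2/\tau^2}\le C\tau/\sqrt{j_r+1}$. Multiplying over $r$ completes the proof. ∎

The third step builds the estimator and proves both upper bounds.

**Lemma 4.** *We have $R(q,n)\le(1+o(1))\bar R$ in each of two cases: (a) $q=W^{\oplus k}$; (b) uniformly over $q\in\mathcal Q_k$, with $f$ and $\bar R$ taken for $m=1$.*

*Proof.* **The correction.** Fix $\delta\in(0,1)$ and set $\tau^2=4(1-\delta)\log k$. Choose $G\in\mathcal G$ with $|F-G|\le a+b\|\theta\|^2$ as follows. If $s_0<\infty$, require $a+bs_0\le\omega_W(s_0)+\delta$. If $s_0=\infty$, require $b=0$ and $a\le4\beta_W+\delta$. After averaging over sign changes, $G$ is even in each coordinate. Put
$$G_\tau(\theta)=\tau^{-2}G(\tau\theta)+\|\theta\|^2\log\tau^2,\qquad B=G_\tau-h*\kappa_\tau.$$
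By (4),
$$(F-G_\tau)(\theta)=\tau^{-2}(F-G)(\tau\theta).\tag{7}$$
The function $B$ lies in $\mathcal E_\tau$ and is even in each coordinate. By (7) and Lemma 1, $\|B\|_\infty\le C$. Lemma 3 provides $g$ with $\|g\|_\infty\le CM$, where $M=k^{1/2-\delta/4}$.

**The estimator.** We treat the two cases together. Each sample receives a mark in $\{0,\dots,m\}$ for each index $c$.

- In case (a), the indices are the cells, $\mu$ is counting measure, and $\alpha(c,x)$ indicates that $x$ lies in cell $c$. The mark of $X_i$ is its symbol if it lies in cell $c$, and $0$ otherwise.
- In case (b), the indices are the points of $\mathcal U$, and $\alpha,\mu$ come from Definition 3. The marks are conditionally independent Bernoulli variables with means $\alpha(c,X_i)$.

Let $N_c\in\mathbb Z_{\ge0}^m$ count the nonzero marks of each kind. Put $\lambda_c=\mathbb EN_c$ and $p_c=\mathbb E\alpha(c,X)=|\lambda_c|/n$. In both cases,
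$$\int d\mu\le k,\qquad\int\alpha(c,x)\,\mu(dc)=1,\qquad\int p_c\,\mu(dc)=1,\qquad\int\sqrt{p_c}\,\mu(dc)\le\sqrt k.\tag{8}$$
Writing $X^n$ for the sample, define
$$\hat I=\int\mathbb E\Big[f\Big(\frac{N_c}{n}\Big)+\frac{g(N_c)}{n}\,\Big|\,X^n\Big]\mu(dc)+\frac1n\sum_{i=1}^n\int\alpha(c,X_i)\log\alpha(c,X_i)\,\mu(dc).$$
This depends only on the sample and on $q$.

Let $\iota(x)$ be the KL divergence from $q(\cdot|x)$ to the law of $U$, so that $\mathbb E\iota(X)=\mathcal I(P;q)$. Put $\psi_c=g-\Delta_{\lambda_c}$ and $\Psi_c=\mathbb E[\psi_c(N_c)|X^n]$. Apply (5) at $N_c/n$ and $\lambda_c/n$. The terms $-|x|+|\lambda|$ integrate to zero by (8), and we obtain
$$\hat I-\mathcal I(P;q)=\frac1n\sum_{i=1}^n\big(\iota(X_i)-\mathbb E\iota(X)\big)+\frac1n\int\Psi_c\,\mu(dc).\tag{9}$$
By Lemma 1, $\|\psi_c(N)\|_2\le CM$ both for $N=N_c$ and for $N\sim\mathrm{Poi}(\lambda_c)$.

**The bias.** Under $\mathrm{Poi}(\lambda_c)$, the mean of $\psi_c$ is the value at $\sqrt{\lambda_c}$ of
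$$B-(F-h)=(G_\tau-F)+(h-h*\kappa_\tau).$$
By (7) and Lemma 1, its absolute value is at most $a\tau^{-2}+bnp_c+C\tau^{-3}$.

The law of $N_c$ and $\mathrm{Poi}(\lambda_c)$ agree conditionally on the total count. By Lemma 9, their total variation distance is at most $p_c$. By Cauchy–Schwarz, the two means of $\psi_c$ differ by at most $CM\sqrt{p_c}$. Integrating with (8),
$$|\mathbb E\hat I-\mathcal I(P;q)|\le\frac{ak}{n\tau^2}+b+\frac{Ck}{n\tau^3}+\frac{Ck^{1-\delta/4}}{n}=\frac{a+bs+o(1)}{(1-\delta)s}.\tag{10}$$

**The variance of the integral in (9).** Indices with $p_c=0$ contribute a constant. Indices with $p_c>1/2$ have measure at most $2$, so they add at most $CM$ to the standard deviation.

For two remaining indices $c,c'$, generate their marks independently given $X$. The maximal correlation of the two marks is at most
$$\rho(c,c')=\frac{2\big(\mathbb E[\alpha(c,X)\alpha(c',X)]+p_cp_{c'}\big)}{\sqrt{p_cp_{c'}}}.$$
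In case (b) the marks are binary, and this bounds their ordinary correlation in absolute value. In case (a) the bound is trivial for $c=c'$. For $c\ne c'$, take functions $Y,Y'$ of the two marks, shifted to vanish at the mark $0$. Then $YY'=0$, so their covariance is $-\mathbb EY\,\mathbb EY'$. The bound follows from $(\mathbb EY)^2\le p_c\mathbb EY^2$ and $\operatorname{Var}Y\ge\frac12\mathbb EY^2$, together with the same inequalities for $Y'$.

Conditional independence and Lemma 10 give $|\operatorname{Cov}(\Psi_c,\Psi_{c'})|\le CM^2\rho(c,c')$. By Jensen's inequality and (8), with integrals taken over the remaining indices,
$$\mathbb E\Big(\int\frac{\alpha(c,X)}{\sqrt{p_c}}\,\mu(dc)\Big)^2\le\mathbb E\int\frac{\alpha(c,X)}{p_c}\,\mu(dc)\le k.$$
Hence $\iint\rho\,d\mu\,d\mu\le4k$. The last term of (9) therefore has standard deviation at most $Ck^{1-\delta/4}/n=o(\bar R)$.

**The variance of the sum in (9).** In case (b), $\alpha\le1$ gives
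$$0\le\iota(x)\le\log k+\mathbb E\Big[\log^+\frac1{kp_U}\,\Big|\,X=x\Big].$$
Since $\mathbb P(p_U\le t)\le kt$, the variable $\log^+(1/(kp_U))$ has second moment at most $2$. Thus
$$\sqrt{\operatorname{Var}\iota(X)}\le\big\|\iota(X)-\tfrac12\log k\big\|_2\le\tfrac12\log k+\sqrt2.$$
In case (a) the same bound holds with $mk$ in place of $k$, because $W^{\oplus k}\in\mathcal Q_{mk}$.

Combining the three estimates,
$$\|\hat I-\mathcal I(P;q)\|_2\le\left[\Big(\frac{a+bs+o(1)}{(1-\delta)s}\Big)^2+(1+o(1))\frac{\log^2k}{4n}\right]^{1/2}+o(\bar R).$$
Since $\delta$ is arbitrary, Lemma 2 completes the proof. ∎

We turn to the lower bound. The fourth step finds a signed measure that has no low frequencies and nearly attains the approximation error.

**Lemma 5.** *For $s_*>0$ and $\delta\in(0,1/8)$, there is a signed measure $\nu$ on $\mathbb R^m$, with finite moments of all orders, whose Fourier transform vanishes on the ball of radius $1-\delta$ and which satisfies*
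$$\int d|\nu|\le1,\qquad\int\|\theta\|^2d|\nu|\le s_*,\qquad\int F\,d\nu\ge\omega_W(s_*)-\delta.$$

*Proof.* On bounded continuous functions, consider the norm
$$\|\varphi\|_*=\inf\{a+bs_*:\ a,b\ge0,\ |\varphi|\le a+b\|\theta\|^2\}.$$
In this norm, $\omega_W(s_*)$ is the distance from $F-G_0$ to the subspace of bounded elements of $\mathcal E_1$. By the Hahn–Banach theorem, some linear functional of norm at most one vanishes on that subspace and takes the value $\omega_W(s_*)$ at $F-G_0$.

On compactly supported functions this functional is integration against a signed measure $\nu_0$. Testing with $|\varphi|\le1$ and with $|\varphi|\le\|\theta\|^2$ gives the first two inequalities for $\nu_0$. Cutting off a bounded $\varphi$ outside radius $t$ changes it by at most $s_*\|\varphi\|_\infty/t^2$ in norm. Hence $\nu_0$ represents the functional on all bounded continuous functions. In particular, its Fourier transform vanishes on the unit ball.

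Let $\chi$ be the characteristic function of a smooth symmetric density supported in the unit ball. Put $\nu(d\theta)=\chi(\epsilon\theta)\nu_0(d\theta)$ with $0<\epsilon\le\delta$. Then $|\nu|\le|\nu_0|$, all moments of $\nu$ are finite, and its transform vanishes on the ball of radius $1-\delta$. Since $G_0\in\mathcal E_{1/2}$, we have $\int G_0\,d\nu=0$. Therefore $\int F\,d\nu=\int(F-G_0)\,d\nu$, which tends to $\omega_W(s_*)$ as $\epsilon\to0$. ∎

The fifth step shows that such a measure has little effect on Poisson counts. The exponent matches that of Lemma 3.

**Lemma 6.** *Let $\nu\ne0$ be as in Lemma 5 and let $\tau\ge1$. There is a probability measure $\Pi_0$ on $\mathbb R_+^m$ with $\int|\lambda|^4d\Pi_0\le C\tau^8$ such that, for every $j$,*
$$\Big|\int\pi_j(\theta/\tau)\,\nu(d\theta)\Big|\le Ce^{-(1-6\delta)\tau^2/8}\int\pi_j(\sqrt\lambda)\,\Pi_0(d\lambda).$$

*Proof.* Choose unit vectors $e_1,\dots,e_L$ and a smooth partition of unity $\chi_0,\dots,\chi_L$ on $\mathbb R^m$, with bounded derivatives of every order, such that:

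- $\chi_0$ is supported in the ball of radius $1-\delta$;
- for $l\ge1$, the support of $\chi_l$ lies in $\{\xi:\langle\xi,e_l\rangle\ge\max(1-2\delta,\|\xi\|/2)\}$.

For example, take $\chi_0=1$ on the ball of radius $1-3\delta/2$, and split $1-\chi_0$ by a sufficiently fine partition of unity on the sphere of directions.

Put $t=\tau^2/4$. For $l\ge1$, define the Schwartz function $K_l$ by
$$\int K_l(\zeta)e^{-i\langle\xi,\zeta\rangle}d\zeta=\chi_l(\xi)e^{-t\langle\xi,e_l\rangle}.$$
The derivatives of the right side up to order $m+9$ have $L^1$ norm at most $C(1+t)^{m+9}e^{-(1-2\delta)t}$. Consequently,
$$|K_l(\zeta)|\le Ce^{-(1-3\delta)t}(1+\|\zeta\|)^{-m-9}.\tag{11}$$

The function $\varphi(\theta)=\pi_j(\theta/\tau)$ is a polynomial times a Gaussian, so its Fourier inversion formula holds at complex arguments. Split that formula according to the $\chi_l$. The piece with $\chi_0$ integrates to zero against $\nu$. The piece with $\chi_l$ is the convolution of $K_l$ with $\varphi(\cdot-ite_l)$. Thus
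$$\int\varphi\,d\nu=\sum_{l=1}^L\iint K_l(\zeta)\,\varphi(\theta-\zeta-ite_l)\,d\zeta\,\nu(d\theta).$$
By (3),
$$|\varphi(\theta-\zeta-ite_l)|=e^{\tau^2/8}\,\pi_j(\sqrt\lambda),\qquad\lambda=\frac{(\theta-\zeta)^2+t^2e_l^2}{\tau^2}.$$

Let $\Pi_0$ be the law of this $\lambda$ under three independent draws: $l$ uniformly, $\theta$ from $|\nu|$ normalized, and $\zeta$ from the density proportional to $(1+\|\zeta\|)^{-m-9}$. Since $|\lambda|=\|\theta-\zeta\|^2/\tau^2+\tau^2/16$, the moment bound holds. The inequality follows from (11), because
$$\frac{\tau^2}8-(1-3\delta)\frac{\tau^2}4=-(1-6\delta)\frac{\tau^2}8.\qquad∎$$

The last step places two independent estimation problems in disjoint sets of cells, so that their squared errors add.

**Lemma 7.** *We have $R(W^{\oplus k},n)\ge(1-o(1))\bar R$.*

*Proof.* Fix $s_*\in(0,s_0)$ and $0<\delta<\min\{1/8,\omega_W(s_*)\}$. Take $\nu$ from Lemma 5, and set
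$$\tau^2=\frac{4\log k}{1-7\delta},\qquad\eta=k^{-\delta/2}.$$

**Two priors for one cell.** The transform of $\nu$ vanishes near the origin, so $\int d\nu=\int\|\theta\|^2d\nu=0$. Double the positive and negative parts of $\nu$, and complete each to a probability measure with an atom at $0$. The resulting measures $\nu_+,\nu_-$ satisfy $\nu_+-\nu_-=2\nu$. They have the same second moment $s'=\int\|\theta\|^2d|\nu|\le s_*$.

Let $\Pi_\pm$ draw $\lambda$ from $\Pi_0$ with probability $\eta$, and otherwise set $\lambda=\theta^2/\tau^2$ with $\theta\sim\nu_\pm$. Let $Q_\pm$ and $Q_0$ be the corresponding mixtures of $\mathrm{Poi}(\lambda)$. Lemma 6 gives $|Q_+-Q_-|\le Ck^{-(1+\delta)/2}Q_0$ pointwise, while $Q_-\ge\eta Q_0$. Hence
$$\chi^2(Q_+\|Q_-)\le Ck^{-1-\delta/2}.\tag{12}$$
It follows that products of at most $k$ copies of $Q_+$ and of $Q_-$ have total variation distance $o(1)$.

**A prior on input distributions.** Put
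$$k_1=\lceil k/\log k\rceil,\qquad k_0=k-k_1-1,\qquad n'=(1+\delta)n,\qquad A=n'-k_0s'/\tau^2.$$
For large $k$ we have $s\ge s_*$, and therefore $A\ge\delta n$.

Draw a uniform sign $S$. Independently, draw $T$ from a fixed smooth density on $[\frac12-\delta,\frac12+\delta]$ that is symmetric, vanishes at the endpoints and has finite Fisher information. Assign intensities as follows.

- The first $k_0$ cells receive independent vectors $\lambda_c\sim\Pi_S$.
- Each of the next $k_1$ cells receives intensity $AT/k_1$ on symbol $1$.
- The last cell receives intensity $A(1-T)$ on symbol $1$.

Let $\Lambda$ be the total intensity, and let $P=\lambda/\Lambda$.

**The value of the information.** Under $\Pi_\pm$ we have $\mathbb E|\lambda|^4\le C\tau^8$. Since $|f(\lambda)|\le C(1+|\lambda|^2)$, also $\mathbb Ef(\lambda)^2\le C\tau^8$. Given $S$, consider the sums of $|\lambda_c|$ and of $f(\lambda_c)$ over $c\le k_0$. Their fluctuations are $O(\sqrt k\,\tau^4)$, in $L^4$ and $L^2$ respectively. The component $\Pi_0$ shifts their means by $O(k\eta\tau^4)$. Moreover, (4) gives
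$$f(\theta^2/\tau^2)=\tau^{-2}\big(F(\theta)+\|\theta\|^2\log\tau^2\big).$$
Therefore, for a deterministic number $c_1$,
$$\|\Lambda-n'\|_4+\Big\|\sum_{c\le k_0}f(\lambda_c)-c_1-\frac{Sk_0}{\tau^2}\int F\,d\nu\Big\|_2\le Ck^{1-\delta/4}.\tag{13}$$

The other cells contribute $A\big(T\log k_1+H_2(T)-\log A\big)$ to $\sum_cf(\lambda_c)$, where $H_2$ is the binary entropy. By (4),
$$n'\,\mathcal I(P;W^{\oplus k})=\sum_cf(\lambda_c)+\Lambda\log\Lambda+(n'-\Lambda)\,\mathcal I(P;W^{\oplus k}).$$
The information lies in $[0,\log(mk)]$, and
$$|\Lambda\log\Lambda-n'\log n'|\le|\Lambda-n'|(1+\log n')+\frac{(\Lambda-n')^2}{n'}.$$
Using (13) and $n\ge k/(C\log k)$, we obtain
$$\mathcal I(P;W^{\oplus k})=c_2+S\varrho+\gamma(T)+\mathrm{Err},\tag{14}$$
where $c_2$ is deterministic and
$$\varrho=\frac{k_0}{n'\tau^2}\int F\,d\nu,\qquad\gamma(T)=\frac A{n'}\big(T\log k_1+H_2(T)\big),\qquad\|\mathrm{Err}\|_2\le\frac{Ck^{1-\delta/4}\log(nk)}n.$$
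The last bound is $o(k/(n\log k))$ when $n\le k^3$ and $o(n^{-1/2})$ when $n>k^3$. In both cases it is $o(\bar R)$.

**The Bayes risk with Poisson counts.** Suppose that we observe independent Poisson counts with the intensities $\lambda$. The sign $S$ and the counts in the first $k_0$ cells are jointly independent of $T$ and the other counts. The minimum mean squared error for $S\varrho+\gamma(T)$ is therefore the sum of the minimum errors for its two terms.

By (12), the first of these is $(1-o(1))\varrho^2$, and
$$\varrho\ge(1-o(1))\,\frac{1-7\delta}{1+\delta}\cdot\frac{\omega_W(s_*)-\delta}{s}.\tag{15}$$
The Fisher information of the counts about $T$ is $A/(T(1-T))$, and $\mathbb E\gamma'(T)=(A/n')\log k_1$ by symmetry. If $s_0=\infty$, then $A/n'\to1$, and Lemma 11 bounds the second error from below by
$$(1-o(1))\,\frac{1-4\delta^2}{1+\delta}\cdot\frac{\log^2k}{4n}.\tag{16}$$
If $s_0<\infty$, then $\log^2k/n=o(\bar R^2)$ and this term is not needed.

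**A fixed number of samples.** Take any estimator that uses $n$ samples, and clip it to $[0,\log(mk)]$. Arrange the Poisson observations in random order and apply the estimator to the first $n$. Return $0$ if there are fewer than $n$. Given $\lambda$ and a total count of at least $n$, the points used are independent samples from $P$.

By (13), $\mathbb P(\Lambda<(1+\delta/2)n)\le Ck^{2-\delta/2}/n^2$. Outside that event, the total count is below $n$ with probability at most $e^{-n/C}$. A shortage of samples thus adds only $o(\bar R^2)$ to the mean squared error.

By (14), the worst-case root mean squared error of the estimator is at least the square root of the Bayes risk above, minus $o(\bar R)$. Now let $\delta\to0$ and $s_*\uparrow s_0$ in (15) and (16), and apply Lemma 2. ∎

Lemmas 4(a) and 7 prove (1), and Lemma 2 then gives (2). For Theorem 2, the upper bound is Lemma 4(b). The lower bound is Lemma 7 for the identity encoder on $[k]$, which belongs to $\mathcal Q_k$. ∎

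*Remark 3.* Several ingredients have earlier sources. The square root is the classical variance-stabilizing transformation for Poisson counts (Bartlett, 1936). Frequency cutoffs give sharp constants in deconvolution problems where bias dominates (Butucea and Tsybakov, 2008). Duality between estimators and pairs of priors appears in Lepski et al. (1999), Cai and Low (2011), Valiant and Valiant (2011b) and Wu and Yang (2016). Polyanskiy and Wu (2019) developed it in general and combined it with complex analysis to obtain rates. The exact constant here comes from Lemmas 3 and 6, which locate the same frequency threshold from both sides through identity (3).

## B Proof of Corollary 2

Fix $L$. The risk is nondecreasing in $J$, so it suffices to consider $J$ divisible by $L$. Partition $[J]^d$ into boxes of side $L$. Let $Y$ be the box containing $X$, and let $U=X+Z$. Up to relabeling, the encoder $X\mapsto(Y,U)$ is $W_L^{\oplus k/L^d}$. Its information exceeds that of $W_J$ by $H(Y|U)$.

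Let $\partial$ be the set of outputs reachable from more than one box. On the event $U\in\partial$, put $U_1=U$ and $U_2=(Y,U)$. Otherwise, set both equal to an erasure symbol. Since $U$ determines $Y$ outside $\partial$,
$$H(Y|U)=I(X;U_2)-I(X;U_1).$$
Each of $U_1,U_2$ takes at most $C'k/L$ values, where $C'$ depends only on $d$ and the law of $Z$. By Theorem 2, in the stated range of $n$, each of the two informations can be estimated with risk at most $(C'\beta/L+o(1))\,k/(n\log k)$. Theorem 1 and the triangle inequality give
$$\limsup_{J\to\infty}\left|\frac{n\log k}{k}\,R(W_J,n)-\frac{\beta_{W_L}}{L^d}\right|\le\frac{2C'\beta}{L}.$$
Letting $L\to\infty$ shows that both sequences converge to the same limit.

Finally, restrict the inputs to a fixed sublattice on which the translates of the support of $Z$ are disjoint. The information is then $H(X)$, on a number of points proportional to $k$. Theorem 1 shows that the limit is positive. ∎

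## C Auxiliary Results

The following known results are quoted without proof.

**Lemma 8** (Paley–Wiener–Schwartz theorem, Hörmander, 1990, Theorem 7.3.1, combined with the Phragmén–Lindelöf principle). *Every $B\in\mathcal E_\tau$ extends to an entire function on $\mathbb C^m$. If $B$ is bounded on $\mathbb R^m$, then $|B(x+iy)|\le\|B\|_\infty e^{\tau\|y\|}$ for all real $x,y$.*

**Lemma 9** (Barbour and Hall, 1984). *The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$.*

**Lemma 10** (Witsenhausen, 1975). *Let $(Z_i,Z_i')$, $1\le i\le n$, be independent and identically distributed pairs. The maximal correlation of $(Z_1,\dots,Z_n)$ and $(Z_1',\dots,Z_n')$ equals that of $Z_1$ and $Z_1'$. Here the maximal correlation of two variables is the supremum of the correlations between square-integrable functions of them.*

**Lemma 11** (van Trees inequality; Gill and Levit, 1995). *Let $T$ have a smooth density on a compact interval, vanishing at the endpoints and with finite Fisher information $\mathcal J_0$. Suppose that the data follow a regular parametric family with Fisher information $\mathcal J(T)$. For every continuously differentiable $\gamma$ and every estimator $\hat\gamma$,*
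$$\mathbb E\big(\hat\gamma-\gamma(T)\big)^2\ge\frac{\big(\mathbb E\gamma'(T)\big)^2}{\mathbb E\mathcal J(T)+\mathcal J_0}.$$
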